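\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{On the Integration of Shapley--Scarf Markets\\ with Arbitrary Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Shapley--Scarf community that merges with a partner market of arbitrary size and preferences. If ownership within the community is uniformly random and independent of all preferences, integration harms at most $6/7$ of its members in expectation. If, in addition, the expected fraction of members who do not trade before the merger vanishes, the bound becomes $1-1/e+o(1)$, and this constant is best possible. If members have a common logit demand, with shocks independent of the partner's preferences, then fewer than half are harmed in expectation. In that case expected utility per member rises by at least $-\ln(1-\beta)-\beta$, where $\beta$ is the expected share of members who receive a foreign house.
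\end{abstract}

\section{Introduction}

In a Shapley--Scarf market every agent owns one indivisible house, and houses are exchanged without money. Such markets often operate side by side, as when tenants swap only within one housing provider or hospitals exchange kidneys only among their own patients. A community that is invited to join a larger pool will want to know how many of its members will be worse off, and whether the others gain enough to outweigh their losses. It must usually decide while knowing little about the pool.

Kumar, Manocha and Ortega (2022) address these questions in two polar cases. When all preferences are adversarial, integration can harm all but one member of every community. When all preferences, at home and abroad, are independent and uniform, every agent gains in expected rank, and at most $m-\sqrt{2\pi m}+O(\log m)$ members of a community of size $m$ are harmed on average. They ask for better bounds on the number of losers, and for conditions under which a market benefits from integration.

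We show that a community can obtain guarantees from assumptions about itself alone. The partner may have any size, and its preferences may be designed to do as much damage as possible.

Our main assumption is \emph{exchangeability}: which member owns which domestic house is uniformly random and independent of all preferences. It holds for every preference profile if the domestic houses were handed out by lottery. It also holds if members draw their rankings from any common distribution, independently of each other and of the partner.

Our first result (Proposition \ref{p:lower}) is that exchangeability does not protect a majority. For every $m$, there is an exchangeable community of size $m$ and a partner of the same size whose merger harms more than $(1-1/e)m-1$ members on average.

Our second and main result (Proposition \ref{p:upper}) is a matching upper bound. Let $\varepsilon$ be the expected fraction of members who keep their own house before integration. For every exchangeable community and every partner, the expected fraction of members harmed is at most
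\[
\min\Big\{\frac67,\; 1-\frac1e+\varepsilon^{1/5}\Big\}.
\]
Among exchangeable communities in which almost everybody trades, the worst case is therefore asymptotically $1-1/e\approx 63.2\%$. We do not know whether the term $\varepsilon^{1/5}$ is needed.

Our last two results concern communities with a common logit demand, whose taste shocks are independent of the partner's preferences. The qualities that members attach to domestic and foreign houses are arbitrary. Against any partner, at most $(m-1)/2$ members of such a community are harmed on average (Proposition \ref{p:minority}). The community also gains from trade (Proposition \ref{p:gains}): if an expected share $\beta$ of its members receive foreign houses, expected utility per member rises by at least $-\ln(1-\beta)-\beta\geq\beta^2/2$. Both statements hold at every market size, even when the foreigners offer poor houses and ask only for the best ones.

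\paragraph{Structure of the paper} After reviewing earlier work in Section \ref{s:lit}, we set up the model in Section \ref{s:model} and illustrate it in Section \ref{s:ex}. Exchangeable communities are treated in Section \ref{s:worst} and logit communities in Section \ref{s:logit}. Open questions are collected in Section \ref{s:concl}.

\section{Related Literature}\label{s:lit}

The closest work is Kumar, Manocha and Ortega (2022). Their bound rests on the observation that each trading cycle of the segregated market contains an agent who is not harmed, combined with the count of cycles by Frieze and Pittel (1995). We show that under exchangeability a long cycle of length $L$ contains on average at least $(1/e-o(1))L$ such agents. When the whole economy has uniform preferences, a bound of one half is immediate, because more than half of the agents receive their first choice on average (Knuth, 1996; see also Ortega et al., 2026). That argument is unavailable when houses differ in quality or the partner is arbitrary. Ortega (2018, 2019) studies the number of losers and the size of their losses in marriage markets.

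We use the equivalence between the core from random endowments and random serial dictatorship (Knuth, 1996; Abdulkadiro\u{g}lu and S\"onmez, 1998), in the form due to S\"onmez and \"Unver (2005), where only some of the endowments are random. Pathak and Sethuraman (2011) and Carroll (2014) give related proofs and generalizations. These theorems describe one market at a time. Counting losers requires the joint distribution of two allocations that arise from the same endowments.

Bhalgat, Chakrabarty and Khanna (2011) prove that, for any fixed benchmark allocation, random serial dictatorship leaves asymptotically at least half of the agents weakly better off in expectation. We borrow their device of tracking the waiting agents whose benchmark house is already gone. In our problem outsiders react to each choice, which lowers the constant from $1/2$ to $1/e$, and the benchmark depends on the lottery. The process behind our extremal example is a variant of the cannibal urn analysed by Pittel (1987).

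Leshno and Lo (2021) describe top trading cycles through budget sets and compute welfare in continuum school choice models, including logit ones. Proposition \ref{p:gains} is in the spirit of Arkolakis, Costinot and Rodr\'iguez-Clare (2012), who express the gains from trade in economies with prices through the domestic share of expenditure.

\section{Model}\label{s:model}

\paragraph{Preliminary definitions} A housing market has finitely many agents, each of whom owns one house and ranks all houses strictly. Its \emph{core allocation} is computed by the top trading cycles algorithm, or TTC (Shapley and Scarf, 1974; Roth and Postlewaite, 1977). Each remaining agent points to her best remaining house, and each house points to its owner. To \emph{clear} a cycle is to give its agents the houses they point to and remove them. TTC clears cycles until nobody is left.

Distinct cycles are disjoint, and clearing one leaves the others intact. Any two available clearing steps therefore commute, so neither the allocation nor the collection of trading cycles depends on the order of clearing.

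To \emph{freeze} a nonempty set $H$ of houses is to clear cycles that contain no house of $H$, for as long as one exists. For the same reason, the result does not depend on the order. Nor does it depend on who owns which house of $H$, or on these owners' preferences. After freezing, the path of pointers from any remaining house reaches $H$. The first house of $H$ on that path is its \emph{root}, and a house of $H$ is its own root.

The \emph{budget set} of an agent is the set of houses that remain when her own house is frozen. Each of them leads back to her, so TTC gives her the best house in her budget set.

\paragraph{New definitions} We fix a community $C$ of $m$ agents, called \emph{members}, whose houses are \emph{domestic}. All other agents and houses are \emph{foreign} and form the \emph{partner}, which may itself consist of several communities. The \emph{segregated allocation} $x$ is the core allocation of $C$ alone. The \emph{integrated allocation} $y$ is the core allocation of the whole market. The set of members \emph{harmed} by integration is
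\[
N^-=\{a\in C: x_a\succ_a y_a\}.
\]

\begin{definition}
A community is \emph{exchangeable} if the distribution of the whole preference profile, including the partner's preferences, is unchanged when the members' preference lists are permuted among the owners of the domestic houses.
\end{definition}

Since the names of agents play no role, an exchangeable community can be generated in two steps. First, all preferences are drawn from an arbitrary joint distribution. Second, the domestic houses are dealt to the members by an independent, uniformly random bijection $o$, which we call the \emph{deal}. The same deal determines both $x$ and $y$.

Let $c_L$ be the expected number of segregated trading cycles with $L$ members. We write
\[
\theta=\frac1m\sum_{L\ge1}c_L,\qquad \varepsilon=\frac{c_1}{m}.
\]
Thus $\theta$ is the expected number of cycles per member, and $\varepsilon$ is the expected fraction of members who do not trade under segregation. Neither depends on the partner.

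\section{Running Example}\label{s:ex}

There are $m$ members, $1,\dots,m$, to whom the domestic houses $\omega_1,\dots,\omega_m$ are dealt at random. There are also $m$ foreigners, and foreigner $j$ owns $\phi_j$. Preferences begin as follows and are completed arbitrarily.

\begin{center}
\begin{tabular}{ll}
\toprule
Member $a$ & $\phi_a$, then $\omega_a$, then the other foreign houses by increasing index\\
Foreigner $j$ & $\phi_1,\dots,\phi_{j-1}$ in this order, then $\omega_j$, then $\phi_j$\\
\bottomrule
\end{tabular}
\end{center}

Members have distinct domestic favourites. Under segregation, member $a$ therefore receives $\omega_a$ whatever the deal.

Let $m=3$, and suppose that members $1,2,3$ own $\omega_3,\omega_1,\omega_2$. In the first integrated cycle, member 2 takes $\phi_2$, foreigner 2 takes $\phi_1$ and foreigner 1 takes $\omega_1$. Member 1 has now lost her two best houses. She settles for $\phi_3$, and foreigner 3 takes $\omega_3$ in return. This deprives member 3 of her two best houses, so members 1 and 3 are harmed. Over the six deals, the numbers of harmed members are $0,1,1,1,2,2$, with average $7/6$.

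The partner is effective because it never takes the domestic favourite of a member who has already left. We show next that, among exchangeable communities in which almost everybody trades, no example is asymptotically worse.

\section{Worst-case Results}\label{s:worst}

We first solve the running example for every $m$.

\begin{proposition}\label{p:lower}
For every $m$, the running example is an exchangeable community with $\varepsilon=1/m$ and
\[
\EE|N^-|=\sum_{k=0}^{m-1}(-1)^k\frac{m-k}{(k+1)!}-1>\Big(1-\frac1e\Big)m-1 .
\]
\end{proposition}

\begin{proof}
Let $\omega_{p(a)}$ be the house dealt to $a$, so that $p$ is a uniform permutation. The members who do not trade under segregation are its fixed points. There is one on average, so $\varepsilon=1/m$.

We run the integrated TTC for as long as foreign houses remain, maintaining two properties:
\begin{enumerate}
\item[(i)] if $\phi_a$ is present, then so are member $a$ and $\omega_a$;
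\item[(ii)] if member $a$ is present and $\phi_a$ is gone, then $\omega_a$ is gone.
\end{enumerate}
Let $j$ be the smallest index for which $\phi_j$ is present. We say that $j$ is \emph{cut} at this step. Foreigner $j$ points to $\omega_j$, and the other foreigners point to $\phi_j$. Member $a$ points to $\phi_a$ if it is present, and to $\phi_j$ otherwise. There is thus a single cycle. Its only member is the owner $a$ of $\omega_j$, and it removes $\omega_j$, $\phi_j$ and, if present, $\phi_a$. Both properties are preserved.

A member $a$ whose index is never cut receives $\phi_a$. So does a member who is cut and owns $\omega_a$. Every other member loses both $\phi_a$ and $\omega_a$, and is harmed.

Index $a$ escapes being cut exactly when $p(a)<a$ and $p(a)$ is cut. By induction, $a$ is cut if and only if the maximal decreasing chain $a>p(a)>p^2(a)>\cdots$ has an even number of steps. The expected number of indices whose chain has at least $k$ steps is
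\[
\binom{m}{k+1}\frac{(m-k)!}{m!}=\frac{m-k}{(k+1)!}.
\]
The alternating sum over $k$ is the expected number of cut indices. All fixed points are cut, and subtracting their expected number gives the formula.

Extended over all $k\geq0$, the series sums to $(1-1/e)m+1-2/e$. The added terms form an alternating tail of absolute value at most $1/(m+2)!\le 1/6$. The inequality follows because $2/e+1/6<1$.
\end{proof}

Already for $m=6$ the expected number of losers exceeds half of the community. Our main result limits how far this can go.

\begin{proposition}\label{p:upper}
For every exchangeable community and every partner,
\[
\frac{\EE|N^-|}{m}\;\le\; 1-\frac1e+\sqrt{\frac{\theta\ln(1/\theta)}{2e}}\;\le\;1-\frac1e+\varepsilon^{1/5}.
\]
Moreover, $\EE|N^-|\le 6m/7$.
\end{proposition}

The proof treats one segregated cycle at a time, and regards everybody else, member or not, as part of the partner. It uses four lemmas.

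The first two lemmas share the following setting. A set $Z$ of $L$ agents owns a set $H$ of $L$ houses according to a uniformly random bijection $o:Z\to H$. All preferences, and the ownership of all other houses, are fixed.

In the \emph{queue}, the agents of $Z$ arrive in a uniformly random order. Before each arrival, the remaining houses of $H$ are frozen. The arriving agent takes her best remaining house, and each agent on the path from that house to its root takes the house she points to. These agents and houses leave. Each arrival thus removes exactly one house of $H$. After the last arrival, TTC is run on whatever is left.

The next lemma is the equivalence of S\"onmez and \"Unver (2005). We include a short proof because we will use its argument again.

\begin{lemma}\label{l:queue}
The queue and TTC induce the same distribution over allocations.
\end{lemma}

\begin{proof}
We use induction on $L$, the case $L=0$ being trivial. Freeze $H$, and let $r(a)$ be the root of the best remaining house of $a\in Z$. The map $r$ does not depend on $o$. The cycles of pointers correspond to the cycles of the map $a\mapsto o^{-1}(r(a))$ on $Z$. Let $K\neq\emptyset$ be the set of its periodic points. Then $r$ is injective on $K$, and $o(K)=r(K)$.

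Change $o$ on $K$ to any other bijection from $K$ to $r(K)$. The agents of $K$ remain periodic and all others still lead into $K$, so $K$ is unchanged. Clearing the current cycles executes the same trades and leaves the same market, so the final allocation is unchanged too.

The bijections $o$ are therefore partitioned into classes on which the allocation is constant. Within a class, $o$ is a uniform bijection from $K$ to $r(K)$, so on average exactly one agent satisfies $o(a)=r(a)$. No agent outside $K$ can do so. Hence, for every function $\Phi$ of the allocation,
\[
\EE\Phi=\sum_{a\in Z}\EE\big[\Phi\,\one\{o(a)=r(a)\}\big]=\frac1L\sum_{a\in Z}\EE\big[\Phi\mid o(a)=r(a)\big].
\]
Given $o(a)=r(a)$, clearing the cycle of $a$ is the first step of a queue in which $a$ arrives first. The rest of $o$ is uniform, so the induction hypothesis applies.
\end{proof}

Now give the agents of $Z$ distinct targets in $H$. Whatever the outsiders do, it is very unlikely that much fewer than $L/e$ agents do as well as their targets.

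\begin{lemma}\label{l:tail}
Fix a bijection $h:Z\to H$, and let $U$ be the number of agents $a\in Z$ to whom TTC gives a house at least as good as $h(a)$. If $L\ge2$ and $0\le\lambda\le8$, then
\[
\EE e^{-\lambda U}\le\exp\Big(-\Big(\lambda-\frac{\lambda^2}{8}\Big)\frac Le\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:queue} we may compute $U$ in the queue. Let $\xi_t$ indicate that the $t$-th agent finds her target present when she arrives, and let $W_t=\xi_1+\dots+\xi_t$. Then $U\ge W_t$ for all $t$.

After $t$ arrivals, exactly $t$ houses of $H$ are gone. At least $t-W_t$ of them are targets of agents who have already arrived. So at most $W_t$ of the $L-t$ waiting agents have lost their target. Writing $\mathcal F_t$ for the history of the first $t$ arrivals, we obtain
\[
\EE[\xi_{t+1}\mid\mathcal F_t]\ge1-\frac{W_t}{L-t}.
\]
Let $D_{t+1}=\xi_{t+1}-\EE[\xi_{t+1}\mid\mathcal F_t]$. For $t\le L-2$, the last inequality gives
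\[
\frac{W_{t+1}}{L-t-1}\ge\frac{W_t}{L-t}+\frac{1+D_{t+1}}{L-t-1}.
\]
For any integer $1\le q\le L-1$, summing over $t=0,\dots,L-q-1$ yields
\[
U\ge W_{L-q}\ge\psi(q)+\sum_{s=q}^{L-1}\frac qs\,D_{L-s},\qquad\text{where }\ \psi(q)=\sum_{s=q}^{L-1}\frac qs .
\]
Given the past, each $D_t$ has mean zero and lies in an interval of length one. Hoeffding's (1963) lemma gives $\EE[e^{-zD_t}\mid\mathcal F_{t-1}]\le e^{z^2/8}$ for every real $z$. Since $(q/s)^2\le q/s$, we conclude that
\[
\EE e^{-\lambda U}\le\exp\big(-(\lambda-\lambda^2/8)\,\psi(q)\big).
\]

It remains to find $q$ with $\psi(q)\ge L/e$, a fact familiar from the secretary problem. For $L=2$ take $q=1$. For $L\ge3$, write $\rho=L/e=q+\delta$ with $q$ an integer and $0\le\delta<1$. Then $1\le q\le L-2$, and
\[
(1-\delta)\psi(q)+\delta\psi(q+1)=(q+1-\rho)+\rho\sum_{s=q+1}^{L-1}\frac1s\ \ge\ \rho\ln\frac{q+1}{\rho}+\rho\ln\frac{L}{q+1}=\rho .
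\]
So one of $q$ and $q+1$ will do.
\end{proof}

Letting $\lambda\to0$ gives $\EE U\ge L/e$. This settles the problem, with no error term, for any benchmark that is independent of the deal. The segregated allocation, however, is a function of the deal. The next lemma shows that this dependence amounts to conditioning, in each cycle, on an event of probability $1/L$.

\begin{lemma}\label{l:cycle}
Fix all preferences and deal the domestic houses uniformly. Condition on the segregated allocation $x$ and on the partition of $C$ into the sets of members of the segregated cycles. Then a block $Z$ of size $L$ contains on average at least
\[
\max\Big\{1,\ \frac Le-\sqrt{\frac{L\ln L}{2e}}\Big\}
\]
members who are not harmed.
\end{lemma}

\begin{proof}
The first member of $Z$ to leave the integrated market finds her segregated house still present, so she is not harmed. This is the observation of Kumar, Manocha and Ortega (2022). It gives the bound 1, and we may now assume $L\ge2$.

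We claim that the deals consistent with the conditioning are exactly those in which every block $Z'$ owns the houses $x(Z')$ and the map $a\mapsto o^{-1}(x_a)$ is a single cycle on $Z'$. These conditions are clearly necessary. For sufficiency, take one consistent deal and an order in which its cycles can be cleared. When the turn of $Z'$ comes, $x_a$ is the best remaining domestic house of every $a\in Z'$. This statement does not involve ownership within blocks. The same order of clearing therefore works for every deal of the stated form, which proves the claim.

It follows that the blocks are dealt independently. Fix the deal outside $Z$. The deal on $Z$ is then a uniform bijection from $Z$ to $H=x(Z)$, conditioned on the event $E$ that it forms a single cycle. This event has probability $(L-1)!/L!=1/L$.

Apply Lemma \ref{l:tail} to the integrated market under the unconditioned bijection, with the fixed targets $h(a)=x_a$. On $E$, the variable $U$ counts the members of $Z$ who are not harmed. By Jensen's inequality,
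\[
e^{-\lambda\EE[U\mid E]}\le\EE[e^{-\lambda U}\mid E]\le L\,\EE e^{-\lambda U}.
\]
Hence, for $0<\lambda\le8$,
\[
\EE[U\mid E]\ge\frac Le-\frac{\lambda L}{8e}-\frac{\ln L}{\lambda}.
\]
Choosing $\lambda=\sqrt{8e\ln L/L}$, which is at most $\sqrt8$, gives the result.
\end{proof}

This bound is strongest for long cycles. Our last lemma shows that if few members keep their own house, then there are few cycles.

\begin{lemma}\label{l:short}
In an exchangeable community, $c_L\le c_1$ for every $L$. Consequently $\theta\le\sqrt{2\varepsilon}$.
\end{lemma}

\begin{proof}
It suffices to prove $c_L\le c_1$ for fixed preferences. We work in the segregated market throughout.

Call a pair $(A,S)$ of members and houses \emph{reachable} if it is what remains after some sequence of clearing steps. This event depends only on the houses dealt to members outside $A$. Conditionally on it, $S$ is dealt uniformly to $A$.

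Freezing the houses of a trading cycle leaves a reachable pair in which it is the only cycle. Conversely, a reachable pair with only one cycle is the result of freezing the houses of that cycle. Trading cycles therefore correspond one-to-one to reachable pairs with a single cycle. Call the cycle \emph{terminal} if it contains all of $A$. We prove the inequality separately for the two kinds of cycle.

\emph{Non-terminal cycles.} Fix $(A,S)$ with $|A|=s>L$. Let $Q_L$ be the probability that a uniform deal of $S$ to $A$ produces exactly one cycle, and that this cycle has $L$ members. A set $Z\subset A$ of $L$ members with distinct favourites in $S$ forms a cycle with probability $(L-1)!\,(s-L)!/s!$. Let $d(Z)$ be the number of other members of $A$ who share a favourite with someone in $Z$.

Suppose that $Z$ forms a cycle. As in the proof of Lemma \ref{l:queue}, the deals that contain a further cycle split into classes in which, on average, exactly one member outside $Z$ owns her favourite. In the other deals nobody outside $Z$ does. The probability of a further cycle thus equals the expected number of such members, which is $1-d(Z)/(s-L)$. Therefore
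\[
Q_L=\sum_Z\frac{(L-1)!\,(s-L-1)!\,d(Z)}{s!}.
\]
This is the probability that, in a uniformly random ordering of $A$, the first $L$ members have distinct favourites and the next one shares her favourite with the first. Dropping the requirement of distinctness gives $Q_L\le Q_1$. Now multiply by the probability that $(A,S)$ is reachable and sum over pairs.

\emph{Terminal cycles.} A cycle is terminal exactly when no member prefers one of its houses to her own assignment, since this is the condition under which it can be postponed to the end. Let $Y$ be the set of members of terminal cycles. It is nonempty, because the last cycle cleared is terminal.

All other cycles can be cleared first, after which the members of $Y$ have distinct favourites. Re-dealing their houses among them therefore changes neither the allocation, nor the other cycles, nor $Y$. Within each resulting class of deals, the terminal cycles are the cycles of a uniform permutation of $Y$. On average, one of them has length 1 and at most $1/L$ have length $L$.

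This proves $c_L\le c_1$. Finally,
\[
m=\sum_{k\ge0}\sum_{L>k}c_L\ \ge\ \sum_{k\ge0}\max\{\theta m-kc_1,0\}\ \ge\ \frac{(\theta m)^2}{2c_1},
\]
which rearranges to $\theta^2\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Let $L_1,\dots,L_t$ be the lengths of the segregated cycles, so that $\sum_kL_k=m$ and $\EE t=\theta m$. Averaging Lemma \ref{l:cycle} gives
\[
\EE|N^-|\le\Big(1-\frac1e\Big)m+\frac1{\sqrt{2e}}\,\EE\sum_{k=1}^t\sqrt{L_k\ln L_k}.
\]
By the Cauchy--Schwarz inequality and the concavity of the logarithm, the sum is at most $\sqrt{m\,t\ln(m/t)}$. This is a concave function of $t\in(0,m]$, so its expectation is at most $m\sqrt{\theta\ln(1/\theta)}$. The first inequality follows.

For the second, use $\theta^{1/5}\ln(1/\theta)\le5/e$ and Lemma \ref{l:short}:
\[
\frac{\theta\ln(1/\theta)}{2e}\le\frac{5}{2e^2}(2\varepsilon)^{2/5}\le\varepsilon^{2/5}.
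\]

For the last claim, we check that the bound in Lemma \ref{l:cycle} is at least $L/7$. This is clear for $L\le7$. For $L\ge8$ it follows from $1/e-\sqrt{\ln 8/(16e)}>0.149>1/7$, since $\ln L/L$ is decreasing there.
\end{proof}

Together, the two propositions identify the asymptotic worst case.

\begin{corollary}
Along any sequence of exchangeable communities with $\varepsilon\to0$, and for any partners, $\limsup\EE|N^-|/m\le1-1/e$. The running example attains this value.
\end{corollary}

Exchangeability cannot simply be dropped. The worst-case markets of Kumar, Manocha and Ortega (2022) have communities in which everybody trades under segregation and all but one member is harmed.

\section{Specific Preference Domains}\label{s:logit}

Exchangeability alone does not make integration attractive. In the running example, let member $a$ value $\omega_a$ at 1, $\phi_a$ at slightly more, and every other house at almost 0. For large $m$, integration then harms a majority on average and lowers expected utility per member from 1 to about $1/e$. We now show that neither outcome is possible under the standard model of discrete choice.

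\begin{definition}
A community is \emph{logit} if there are weights $w_j>0$, one for each domestic or foreign house $j$, such that member $i$ has utility $u_{ij}=\ln w_j+\eta_{ij}$ for house $j$. The shocks $\eta_{ij}$ are Gumbel variables with mean zero and unit scale, independent of each other and of the partner's preferences.
\end{definition}

The partner's preferences are otherwise unrestricted and may depend on the weights. Equal weights give uniform preferences, while very unequal weights give almost identical ones.

Write $w(S)=\sum_{j\in S}w_j$. We use three standard facts (McFadden, 1974). A member's best house in $S$ is $j$ with probability $w_j/w(S)$. The identity of that house is independent of its utility. The expected value of that utility is $\ln w(S)$.

\begin{proposition}\label{p:minority}
For every logit community and every partner,
\[
\EE|N^-|\le\frac{(1-\varepsilon)m}{2}\le\frac{m-1}{2}.
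\]
\end{proposition}

\begin{proof}
Here we give each domestic house the name of its owner. Let $B_i$ be the integrated budget set of member $i$. For distinct members $i$ and $j$, let $E_{ij}$ be the event that $x_i=j$ and $j\notin B_i$. Since $i\in B_i$, member $i$ is harmed only if some $E_{ij}$ occurs. We will show that
\begin{equation}\label{e:pair}
\PP(E_{ij})+\PP(E_{ji})\le\tfrac12\big[\PP(x_i=j)+\PP(x_j=i)\big].
\end{equation}
Summing over unordered pairs then gives the first inequality. The second holds because member $i$ ranks her own house first among domestic ones with probability $w_i/w(C)$, so that $\varepsilon m\ge1$.

Freeze the houses $\{i,j\}$ in both markets. Let $S'$ and $S$ be the sets of houses left in the segregated and the integrated market. Let $b$ be an auxiliary agent with an independent draw of logit utilities. Let $R'\in\{i,j\}$ be the segregated root of her best house in $S'$, and let $R\in\{i,j\}$ be the integrated root of her best house in $S$.

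Suppose first that $b$ supplies the preferences of member $j$. If $R'=i$, no segregated cycle avoids house $i$, so the segregated budget set of $i$ is $S'$. If $R'=j$, house $j$ lies on a cycle that avoids $i$, so it is not in that budget set. In the same way, $j\notin B_i$ if and only if $R=j$. Integrating out the preferences of $i$, we obtain
\[
\PP(x_i=j)=\EE\Big[\frac{w_j}{w(S')}\one\{R'=i\}\Big],\qquad
\PP(E_{ij})=\EE\Big[\frac{w_j}{w(S')}\one\{R'=i,\,R=j\}\Big].
\]
Letting $b$ supply the preferences of $i$ instead, we obtain
\[
\PP(x_j=i)=\EE\Big[\frac{w_i}{w(S')}\one\{R'=j\}\Big],\qquad
\PP(E_{ji})=\EE\Big[\frac{w_i}{w(S')}\one\{R'=j,\,R=i\}\Big].
\]

For $k\in(C\setminus\{i,j\})\cup\{b\}$, let the \emph{label} of $k$ be whichever of the houses $i$ and $j$ she prefers. Let $\mathcal G$ record the partner's preferences and, for each such $k$, the number $\max\{u_{ki},u_{kj}\}$ and her utilities for all other houses. Given $\mathcal G$, the labels are independent, and each equals $i$ with probability $w_i/(w_i+w_j)$.

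Houses $i$ and $j$ are both present throughout the freezing. So $\mathcal G$ determines, at each step, whether an agent points into $\{i,j\}$, and where she points if she does not. It therefore determines $S'$ and $S$. It also determines the agents $k'$ and $k$ who point into $\{i,j\}$ at the ends of the segregated and integrated paths that start with $b$. Either of them may be $b$ herself.

Now $R'$ is the label of $k'$. Hence $\PP(x_i=j)=\PP(x_j=i)=\EE\kappa$, where
\[
\kappa=\frac{w_iw_j}{(w_i+w_j)\,w(S')}.
\]
If $k=k'$, then $R=R'$, and the integrands for $E_{ij}$ and $E_{ji}$ both vanish. If $k\ne k'$, then $R$ is either another label or, when $k$ is a foreigner, is determined by $\mathcal G$. In both cases $R$ and $R'$ are independent given $\mathcal G$. The conditional expectations of the two integrands then add up to
\[
\kappa\,\PP(R=j\mid\mathcal G)+\kappa\,\PP(R=i\mid\mathcal G)=\kappa .
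\]
Thus $\PP(E_{ij})+\PP(E_{ji})\le\EE\kappa$, which is \eqref{e:pair}.
\end{proof}

We turn from the number of losers to the size of the gains. A member who takes a foreign house ignores the loss that her community suffers when a domestic house is taken in return. The partner decides which house that is, and may always pick the most valuable one. Under logit demand the community nevertheless comes out ahead.

\begin{proposition}\label{p:gains}
Consider a logit community and any partner. Let $\beta$ be the expected fraction of members who receive a foreign house after integration. Then
\[
\frac1m\,\EE\sum_{i\in C}\big(u_{iy_i}-u_{ix_i}\big)\ \ge\ -\ln(1-\beta)-\beta\ \ge\ \frac{\beta^2}{2}.
\]
\end{proposition}

The proof needs a bound on the value of a single house. For sets $S$ of domestic houses, define $V(\emptyset)=0$ and
\begin{equation}\label{e:V}
V(S)=\ln w(S)+\sum_{j\in S}\frac{w_j}{w(S)}V(S\setminus\{j\}).
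\end{equation}
This is the expected total utility of $|S|$ members who choose from $S$ one after another.

\begin{lemma}\label{l:marginal}
For every $k\in S$, we have $V(S)-V(S\setminus\{k\})\le\ln w(S)+1$.
\end{lemma}

\begin{proof}
Denote the difference by $\Delta(S)$ and use induction on $|S|$. If $S=\{k\}$, then $\Delta(S)=\ln w(S)$. Otherwise let $z=w(S\setminus\{k\})/w(S)$. Applying \eqref{e:V} to $S$ and to $S\setminus\{k\}$ gives
\[
\Delta(S)=\ln w(S)-z\ln\big(z\,w(S)\big)+\sum_{j\in S\setminus\{k\}}\frac{w_j}{w(S)}\Delta(S\setminus\{j\}).
\]
By induction, the last sum is at most $z(\ln w(S)+1)$. Hence $\Delta(S)\le\ln w(S)+z-z\ln z\le\ln w(S)+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gains}]
A logit community is exchangeable. Conditionally on the members' utility vectors and the partner's preferences, Lemma \ref{l:queue} with $Z=C$ lets us replace TTC by the queue. The utility vectors are independent and identically distributed, so each arrival brings a fresh draw. In the segregated market this shows that expected total utility is $V(S_1)$, where $S_1$ is the set of all domestic houses.

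In the integrated queue, let $S_t$ be the set of domestic houses available to the $t$-th arrival, and let $v_t$ be the utility she obtains. Let $\beta_t<1$ be the share of foreign houses in the total weight available to her. Write $\EE_t$ for expectation given the partner's preferences and the earlier arrivals. Then
\[
\EE_tv_t=\ln w(S_t)-\ln(1-\beta_t).
\]

With probability $1-\beta_t$ she takes a domestic house, which is then $j$ with probability $w_j/w(S_t)$. In this case, by \eqref{e:V}, the mean of $V(S_{t+1})$ is $V(S_t)-\ln w(S_t)$. With probability $\beta_t$ she takes a foreign house, and its root is removed. Whichever house that is, Lemma \ref{l:marginal} gives $V(S_{t+1})\ge V(S_t)-\ln w(S_t)-1$. Therefore
\[
\EE_t\big[v_t+V(S_{t+1})\big]\ge V(S_t)+g(\beta_t),\qquad\text{where }\ g(z)=-\ln(1-z)-z .
\]
Sum over $t=1,\dots,m$ and use $S_{m+1}=\emptyset$. Expected total utility exceeds $V(S_1)$ by at least $\sum_t\EE g(\beta_t)$. Since $g$ is convex and $\sum_t\EE\beta_t=m\beta$, this is at least $m\,g(\beta)$. Finally, $g(\beta)=\beta^2/2+\beta^3/3+\cdots\ge\beta^2/2$.
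\end{proof}

If all domestic houses have the same weight, it does not matter which one the partner takes, and the same proof gives the larger bound $-\ln(1-\beta)$. This is minus the logarithm of the domestic share, as in Arkolakis, Costinot and Rodr\'iguez-Clare (2012). The term $-\beta$ in Proposition \ref{p:gains} covers the cost of letting the partner choose.

Because the partner is arbitrary, both propositions can be applied to all communities at once. Different communities may disagree completely about quality, and may have any degree of home bias.

\begin{corollary}
Suppose that several logit communities merge, each with its own weights, and that all shocks are independent. Then in every community fewer than half of the members are harmed in expectation, and expected total utility weakly rises. It rises strictly in every community that trades with another with positive probability.
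\end{corollary}

\section{Conclusion}\label{s:concl}

Integration can harm almost all of a community on average only if its members' tastes, or the partner's, are tied to who owns which domestic house. Without that link the expected share of losers is at most $6/7$, and the sharp asymptotic bound is $1-1/e$ when almost everybody trades before the merger. Under logit demand the losers are a minority on average and the community gains in total, whoever the partner is.

Two questions remain. The first is whether $\EE|N^-|\le(1-1/e)m$ holds for every exchangeable community, including those with many short cycles. Our results place the best universal constant between $1-1/e$ and $6/7$. The second is whether losers are always a minority on average when all agents, at home and abroad, draw their rankings independently from one arbitrary distribution.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
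\setlength{\parskip}{3pt}

Abdulkadiro\u{g}lu, A. and T. S\"onmez (1998): ``Random serial dictatorship and the core from random endowments in house allocation problems,'' \emph{Econometrica}, 66, 689--701.

Arkolakis, C., A. Costinot and A. Rodr\'iguez-Clare (2012): ``New trade models, same old gains?'' \emph{American Economic Review}, 102, 94--130.

Bhalgat, A., D. Chakrabarty and S. Khanna (2011): ``Social welfare in one-sided matching markets without money,'' arXiv:1104.2964.

Carroll, G. (2014): ``A general equivalence theorem for allocation of indivisible objects,'' \emph{Journal of Mathematical Economics}, 51, 163--177.

Frieze, A. and B. Pittel (1995): ``Probabilistic analysis of an algorithm in the theory of markets in indivisible goods,'' \emph{Annals of Applied Probability}, 5, 768--808.

Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

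Knuth, D. (1996): ``An exact analysis of stable allocation,'' \emph{Journal of Algorithms}, 20, 431--442.

Kumar, R., K. Manocha and J. Ortega (2022): ``On the integration of Shapley--Scarf markets,'' \emph{Journal of Mathematical Economics}, 100, 102637.

Leshno, J. and I. Lo (2021): ``The cutoff structure of top trading cycles in school choice,'' \emph{Review of Economic Studies}, 88, 1582--1623.

McFadden, D. (1974): ``Conditional logit analysis of qualitative choice behavior,'' in \emph{Frontiers in Econometrics}, ed. by P. Zarembka, Academic Press, 105--142.

Ortega, J. (2018): ``Social integration in two-sided matching markets,'' \emph{Journal of Mathematical Economics}, 78, 119--126.

Ortega, J. (2019): ``The losses from integration in matching markets can be large,'' \emph{Economics Letters}, 174, 48--51.

Ortega, J., G. Ziegler, R. P. Arribillaga and G. Zhao (2026): ``The distribution of envy in matching markets,'' arXiv:2603.23385.

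Pathak, P. and J. Sethuraman (2011): ``Lotteries in student assignment: An equivalence result,'' \emph{Theoretical Economics}, 6, 1--17.

Pittel, B. (1987): ``An urn model for cannibal behavior,'' \emph{Journal of Applied Probability}, 24, 522--526.

Roth, A. and A. Postlewaite (1977): ``Weak versus strong domination in a market with indivisible goods,'' \emph{Journal of Mathematical Economics}, 4, 131--137.

Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.

S\"onmez, T. and M. U. \"Unver (2005): ``House allocation with existing tenants: An equivalence,'' \emph{Games and Economic Behavior}, 52, 153--185.
\endgroup

\end{document}
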